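# Invariant Subspace Decomposition without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariant subspace decomposition (ISD) lowers the error of adapting a $p$-dimensional linear regression with $m$ recent observations from $p/m$ to $k/m$, where $k$ is the dimension of the subspace in which the coefficient may move. This guarantee presumes that the subspace is known, and the procedure for learning it needs covariances that are nearly constant over time windows. We determine how far this requirement can be relaxed. If the parameters persist for just two observations, a long history restores the rate $k/m$. If they may change at every observation, the minimax rate is $p/m$, however long the history is. If they may change at every observation but the data are Gaussian, the subspace is identified only up to a finite list, and the minimax rate is $k\log(ep/k)/m$. The last upper bound needs no genericity condition. It rests on a covering theorem for finite linear groups, which we prove using the classification of finite simple groups.

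## 1 Introduction

Old observations of a changing system help prediction to the extent that they reveal what stays fixed. Varying-coefficient models (Hastie and Tibshirani, 1993) rely on slow change. Maximin effects (Meinshausen and Bühlmann, 2015) instead look for structure shared by all times. The ISD framework of Lazzaretto, Peters and Pfister (2024), cited below as [LPP], combines the two ideas. It considers independent observations with

$$Y_t=X_t^\top\gamma_t+\epsilon_t,\qquad \mathbb E[\epsilon_t\mid X_t]=0,\qquad \Sigma_t:=\operatorname{Var}(X_t),\tag{1}$$

and splits $\mathbb R^p$ into orthogonal subspaces $\mathcal S^{\rm inv}$ and $\mathcal S^{\rm res}$ that block diagonalize every $\Sigma_t$, with $\gamma_t$ moving only along $\mathcal S^{\rm res}$. Given these subspaces, $n$ historical observations and $m$ recent ones yield an error of order $(p-k)/n+k/m$, where $k=\dim\mathcal S^{\rm res}$ [LPP, Theorem 3].

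The subspaces are defined through $n$ distributions, each of which is observed once. To learn them, [LPP, Remark 2] assume that $\Sigma_t$ is locally almost constant, and they jointly block diagonalize windowed sample covariances. The bandit extension of ISD (Lazzaretto et al., 2026) does the same, and windows are also standard in nonstationary source separation (Pham and Cardoso, 2001).

Without windows, the data may reveal no more than a mixture of the $n$ distributions. Ge et al. (2015, Appendix A.3) give two Gaussian mixtures with equal fourth moments whose covariances span different spaces. Mesters and Zwiernik (2022) identify dependent components from reflection symmetries of moment tensors, under a genericity condition. Hyvärinen and Hurri (2004) use fourth moments across neighbouring times. These works do not quantify how much ambiguity can remain, or what it costs in prediction.

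In this work we answer both questions. Under a quantitative form of the uniqueness assumption of [LPP], we show that the minimax adaptation risk lies between $c\min\{1,\kappa/m\}$ and $C\min\{1,\kappa/m\}+O(1/n)$. Here $c$ and $C$ are absolute constants, and $\kappa$ is given in Table 1.

| Class | Restriction on the history | $\kappa$ |
|---|---|---|
| $\mathcal P_{\rm pair}$ | $(\Sigma_{2i-1},\gamma_{2i-1})=(\Sigma_{2i},\gamma_{2i})$ for all $i$ | $k$ |
| $\mathcal P_{\rm Gauss}$ | every $(X_t,Y_t)$ is Gaussian | $k\log(ep/k)$ |
| $\mathcal P_{\rm all}$ | none | $p$ |

*Table 1: Effective dimension of the adaptation task.*

Thus ISD does not need an accurate estimate of any single covariance matrix, but its guarantee cannot be freed from assumptions on time altogether. The lower bounds hold with i.i.d. Gaussian noise and a historical coefficient that is known and jumps only once.

The middle row is our main result. We construct $\binom{p-1}{k-1}$ different residual subspaces that produce exactly the same distribution of historical data. We then show that no Gaussian history is more ambiguous than this, up to constants in the risk. The reason is that the reflections associated with all compatible subspaces generate a finite group, and low-rank elements of any finite linear group are no more complex than sparse vectors.

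Section 2 studies identifiability. Section 3 derives the consequences for zero-shot prediction and time adaptation, and Section 4 gives matching estimators. Proofs are in the appendices.

## 2 Identifiability of the decomposition

Throughout, $c,C>0$ denote absolute constants, projections are orthogonal, and $\|\cdot\|$ is the Euclidean or operator norm. We write $\psi(s,d):=s\log(ed/s)$.

**Setting 1.** Let $2\le k\le p$ and $m\ge1$, and let $n$ be a multiple of four. The pairs $(X_t,Y_t)$, $t\le t^*:=n+m+1$, are independent, centered and satisfy (1), with

$$\tfrac12I\preceq\Sigma_t\preceq2I,\qquad\|\gamma_t\|\le1,\qquad\operatorname{Var}(\epsilon_t)\le1.$$

Every coordinate of $(X_t,\epsilon_t)$ has fourth moment at most $12$. The first $n$ pairs are the *historical data* and the next $m$ are the *adaptation data*. All pairs with $t>n$ share one Gaussian distribution, with parameters $\Sigma_*$ and $\gamma_*$.

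**Assumption 1 (decomposition and generalization).** There are a projection $P$ of rank at most $k$ and a vector $\beta^{\rm inv}$ such that $P\Sigma_t=\Sigma_tP$ and $(I-P)\gamma_t=\beta^{\rm inv}$ for all $t\le t^*$.

The range of $P$ is $\mathcal S^{\rm res}$. It must also leave a trace in the historical distributions. Fix $\rho\in(0,1/100]$ and let $\bar\gamma:=\frac1n\sum_{t\le n}\gamma_t$.

**Assumption 2 (separation).** For every projection $\Pi$,

$$\frac1n\sum_{t=1}^n\Big(\|\Pi\Sigma_t(I-\Pi)\|_F^2+\|\Pi(\gamma_t-\bar\gamma)\|^2\Big)\ge\rho^2\|\Pi P\|^2.\tag{2}$$

In words, a subspace that is nearly decorrelated from its complement and carries a nearly constant coefficient is nearly contained in $\mathcal S^{\rm inv}$. The uniqueness assumption of [LPP] implies (2) for some $\rho>0$; see Appendix A. Each class in Table 1 consists of the models in Setting 1 that satisfy both assumptions and the stated restriction.

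### 2.1 Histories that hide the residual subspace

The starting point is the familiar fact that a rotation-invariant random covariance produces a scale mixture. It allows correlation to be disguised as a fluctuation of variances.

**Example 1.** Let $(a,a')$ be uniform on $[\frac34,\frac54]^2$ and let $\varphi$ be an independent uniform angle. Define

$$M:=\begin{bmatrix}a&0\\0&a'\end{bmatrix}+\frac14\begin{bmatrix}\cos\varphi&\sin\varphi\\\sin\varphi&-\cos\varphi\end{bmatrix},\qquad M':=\begin{bmatrix}a&0\\0&a'\end{bmatrix}+\frac{\cos\varphi}4I.$$

If $u\in\mathbb R^2$ has angle $\alpha$, the second summand of $M$ contributes $\frac14\|u\|^2\cos(\varphi-2\alpha)$ to $u^\top Mu$. So $u^\top Mu$ and $u^\top M'u$ have the same law. Comparing characteristic functions, the mixtures of $N(0,M)$ and $N(0,M')$ coincide.

Let $\lambda$ be uniform on $[\frac12,\frac32]^2$. The diagonal of $M'$ has a law $\lambda_1\le4\lambda$, so $\lambda_0:=(4\lambda-\lambda_1)/3$ is a probability distribution. Define a *hidden block* to be $M$ with probability $1/4$, and otherwise a diagonal matrix with entries drawn from $\lambda_0$. Its spectrum lies in $[\frac12,\frac32]$. It yields the same Gaussian mixture as two independent coordinates with independent uniform variances.

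We now place hidden blocks on a set $S\subseteq\{1,\dots,p\}$ with $1\in S$ and $|S|=k$. Choose a uniformly random matching of $S$ with $\lfloor k/2\rfloor$ pairs, and put an independent hidden block on each pair. Draw the remaining diagonal entries independently and uniformly from $[\frac12,\frac32]$, and set all other entries to zero.

**Proposition 1.** *Let $\Sigma_1,\dots,\Sigma_n$ be independent draws of this matrix, and given them let $X_t\sim N(0,\Sigma_t)$. Take independent standard normal noise, $\gamma_t=e_1$ for $t\le n/2$, and $\gamma_t=-e_1$ for $n/2<t\le n$.*

1. *The marginal distribution of the historical data does not depend on $S$.*
2. *With probability at least $1-p^2e^{-n/512}$, the history satisfies Assumptions 1 and 2 with $\beta^{\rm inv}=0$ and $P$ the coordinate projection $P_S$.*

Without Gaussianity, the hidden direction can be arbitrary.

**Example 2.** Keep the same coefficients and noise, and fix a unit vector $v\perp e_1$. Let $\phi$ be the $N(0,I)$ density. Given signs $s_t$, let $X_t$ have density

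$$\phi(x)\big(1+\tfrac12s_t\operatorname{sign}(x_1)\operatorname{sign}(v^\top x)\big).$$

Then $X_t$ is centered and $\Sigma_t=I+s_tT/\pi$, where $T:=e_1v^\top+ve_1^\top$. Assumption 1 holds with $\mathcal S^{\rm res}=\operatorname{span}\{e_1,v\}$.

The left side of (2) equals $\|T\Pi-\Pi T\|_F^2/(2\pi^2)+\|\Pi e_1\|^2$. Since $v=Te_1$, we have $\|\Pi v\|\le\|\Pi e_1\|+\|T\Pi-\Pi T\|_F$. Together with $\|\Pi P\|^2\le\|\Pi e_1\|^2+\|\Pi v\|^2$, this gives (2) with constant $1/(2\pi)\ge\rho$, for all signs. If the signs are independent and uniform, the $X_t$ are marginally i.i.d. $N(0,I)$, whatever $v$ is.

### 2.2 Identifying the residual subspace up to a finite list

The continuum of subspaces in Example 2 cannot occur for Gaussian data. Let $\Omega$ be the compact set of triples $(\Sigma,\gamma,\operatorname{Var}(\epsilon))$ allowed in Setting 1. A Gaussian history defines an empirical distribution $\mu$ on $\Omega$.

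For any distribution $\mu$ on $\Omega$ and any projection $P$ of rank at most $k$, call $(\mu,P)$ *admissible* if

- $P\Sigma=\Sigma P$ and $(I-P)\gamma$ is constant, $\mu$-almost surely, and
- (2) holds with time averages replaced by $\mathbb E_\mu$.

The pooled regression coefficient is $\gamma_\mu:=(\mathbb E_\mu\Sigma)^{-1}\mathbb E_\mu[\Sigma\gamma]$. Since $P$ commutes with $\Sigma$,

$$(I-P)\gamma_\mu=\beta^{\rm inv},\qquad\|\gamma_\mu\|\le4.\tag{3}$$

Let $(X,Y)$ follow the Gaussian mixture given by $\mu$. We define its *signature* as

$$\theta(\mu):=\big(\mathbb E[X^{\otimes4}],\ \mathbb E[(Y-X^\top\gamma_\mu)^2XX^\top]\big).$$

The orthogonal group $O(p)$ acts isometrically on such pairs of tensors. Let $G_\theta$ be the stabilizer of $\theta$, let $\mathfrak g_\theta$ be its Lie algebra, and put

$$\mathcal J(\theta):=\{J\in G_\theta:\ J^2=I,\ \operatorname{rank}(J-I)\le k,\ JA=AJ\text{ for all }A\in\mathfrak g_\theta\}.$$

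**Proposition 2.** *If $(\mu,P)$ is admissible, then $I-2P\in\mathcal J(\theta(\mu))$. For every $\theta$, the set $\mathcal J(\theta)$ is finite and generates a finite group.*

The signature may have continuous symmetries, but by Proposition 2 none of them moves $\mathcal S^{\rm res}$. The remaining ambiguity is controlled by the following theorem.

**Theorem 1.** *Let $\Gamma$ be a finite group of invertible real or complex $p\times p$ matrices, and let $1\le k\le p$. There is a family of at most $(ep/k)^{Ck}$ subspaces, each of dimension at most $Ck$, with the following property. For every $g\in\Gamma$ with $\operatorname{rank}(g-I)\le k$, some member of the family contains the range of $g-I$.*

Reducing to primitive groups and then using the generalized Fitting subgroup follows Collins (2008) and Green (2020). Green uses this route to bound the width of a single orbit. Bounding $\operatorname{rank}(g-I)$ from below through generation by conjugates is also a known method (Hall et al., 1992). We are not aware of the covering statement in this literature.

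Applying Theorem 1 to the group in Proposition 2 gives our identification result.

**Theorem 2.** *For each $\theta$, only finitely many $P$ occur in an admissible pair with signature $\theta$. There is a family $\mathcal E(\theta)$ of at most $(ep/k)^{Ck}$ subspaces of dimension at most $Ck$ such that, for each $J\in\mathcal J(\theta)$, some member contains the range of $J-I$. In particular, some member contains the range of each such $P$.*

## 3 Lower bounds for the two ISD tasks

### 3.1 Zero-shot task

The invariant component maximizes the worst-case explained variance over all shifts in $\mathcal S^{\rm res}$ [LPP, Theorem 2]. Without smoothness, even the exact distribution of the data does not suffice to attain this guarantee.

To see this, use the coefficients $\frac12(\pm e_1+p^{-1/2}\mathbf 1)$ in Proposition 1. The data distribution still does not depend on $S$, and in each model $\beta^{\rm inv}$ explains variance $(1-k/p)/4$ at $\Sigma_*=I$. But every $\beta\ne0$ has $P_S\beta\ne0$ for some $S$. Its explained variance $2\beta^\top\gamma_*-\|\beta\|^2$ is then unbounded below over shifts in that residual subspace. So zero is the only parameter that is never harmful in all of these indistinguishable models.

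### 3.2 Adaptation task

For a class $\mathcal P$, define the minimax risk

$$\mathcal R_{n,m}(\mathcal P):=\inf_{\hat\gamma}\sup_{\mathcal P}\mathbb E\big[(X_{t^*}^\top(\hat\gamma-\gamma_*))^2\big],$$

where $\hat\gamma$ may use all historical and adaptation data.

**Theorem 3.** *For each class in Table 1, all $m\ge1$ and all $n\ge C\log p$,*

$$\mathcal R_{n,m}(\mathcal P)\ge c\min\{1,\kappa/m\}.$$

The proof shifts the coefficient within $\mathcal S^{\rm res}$ in a direction in which it has not moved before. The generalization assumption of [LPP] allows exactly such shifts.

**Remark 1.** If the bound on $\|\gamma_*\|$ is dropped, the last row of Table 1 becomes exact. Every $\gamma_*\in\mathbb R^p$ lies in a residual subspace from Example 2, so the history carries no information about it. For $m\ge p+2$ the minimax risk is therefore that of Gaussian regression without historical data. This equals $p/(m-p-1)$ and is attained by least squares on the adaptation window (see Mourtada, 2022).

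## 4 Estimators and their finite sample guarantees

Our estimators use the history to construct a finite union $\mathcal U$ of affine subspaces. They then minimize the squared error on the adaptation data over $\mathcal U$ and project the result onto the unit ball.

- For $\mathcal P_{\rm all}$, we take $\mathcal U=\mathbb R^p$.
- For $\mathcal P_{\rm pair}$, products of paired observations determine a single affine subspace.
- For $\mathcal P_{\rm Gauss}$, we estimate the union of the sets $\gamma_\mu+E$ over $E\in\mathcal E(\theta(\mu))$.

The last step needs care, because a small perturbation of $\theta$ can destroy all of its symmetries. We therefore first project the estimated signature onto one of finitely many orbits of $O(p)$.

**Theorem 4.** *There is a constant $B$, depending only on $p$ and $\rho$, such that for each class in Table 1 and all $n$ and $m$,*

$$\mathcal R_{n,m}(\mathcal P)\le C\min\{1,\kappa/m\}+B/n.$$

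The leading constant does not depend on $\rho$. Theorems 3 and 4 match up to absolute constants once $n\ge\max\{Bm,C\log p\}$.

## 5 Summary

We have determined the minimax adaptation rate of ISD for long histories that need not be smooth. Two observations per parameter value give the oracle rate. With one observation, the cost is a factor $\log(ep/k)$ for Gaussian data and the entire benefit of ISD in general.

In the Gaussian case, $B$ comes from a compactness argument and the estimator is not computationally efficient. Whether a history of polynomial length and polynomial running time suffice remains open.

## References

- Aschbacher, M. (2000). *Finite Group Theory*, 2nd ed. Cambridge University Press.
- Burago, D., Ivanov, S. and Polterovich, L. (2008). Conjugation-invariant norms on groups of geometric origin. *Adv. Stud. Pure Math.* 52.
- Collins, M. J. (2008). Bounds for finite primitive complex linear groups. *J. Algebra* 319.
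- Cook, R. D., Li, B. and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. *Statist. Sinica* 20.
- Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.
- Federer, H. (1959). Curvature measures. *Trans. Amer. Math. Soc.* 93.
- Ge, R., Huang, Q. and Kakade, S. M. (2015). Learning mixtures of Gaussians in high dimensions. arXiv:1503.00424.
- Green, B. (2020). On the width of transitive sets: bounds on matrix coefficients of finite groups. *Duke Math. J.* 169.
- Hall, J. I., Liebeck, M. W. and Seitz, G. M. (1992). Generators for finite simple groups, with applications to linear groups. *Quart. J. Math.* 43.
- Hastie, T. and Tibshirani, R. (1993). Varying-coefficient models. *J. R. Stat. Soc. B* 55.
- Hyvärinen, A. and Hurri, J. (2004). Blind separation of sources that have spatiotemporal variance dependencies. *Signal Process.* 84.
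- Landazuri, V. and Seitz, G. M. (1974). On the minimal degrees of projective representations of the finite Chevalley groups. *J. Algebra* 32.
- Lazzaretto, M., Peters, J. and Pfister, N. (2024). Invariant subspace decomposition. arXiv:2404.09962.
- Lazzaretto, M., Peters, J. and Pfister, N. (2026). Invariance-based dynamic regret minimization. arXiv:2603.03843.
- Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.
- Meinshausen, N. and Bühlmann, P. (2015). Maximin effects in inhomogeneous large-scale data. *Ann. Statist.* 43.
- Mesters, G. and Zwiernik, P. (2022). Non-independent components analysis. arXiv:2206.13668.
- Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* 50.
- Ore, O. (1951). Some remarks on commutators. *Proc. Amer. Math. Soc.* 2.
- Pham, D.-T. and Cardoso, J.-F. (2001). Blind separation of instantaneous mixtures of nonstationary sources. *IEEE Trans. Signal Process.* 49.
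- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

## Appendix A. Supporting remarks

Let $V$ be the smallest subspace that contains all $\gamma_t-\bar\gamma$ and is invariant under all $\Sigma_t$, $t\le n$. This is a multi-matrix version of the envelope of Cook et al. (2010).

Split $V$ and $V^\perp$ orthogonally into minimal invariant subspaces. By the Jordan–Hölder theorem, this decorrelating partition has maximal cardinality. By minimality of $V$, the projection of $\gamma_t$ onto a piece is constant exactly when the piece lies in $V^\perp$. So $\mathcal S^{\rm res}=V$ under the uniqueness assumption of [LPP].

Now let $P$ project onto $V$, and consider the quadratic form

$$H\mapsto\frac1n\sum_{t\le n}\Big(\tfrac12\|\Sigma_tH-H\Sigma_t\|_F^2+\|H(\gamma_t-\bar\gamma)\|^2\Big).$$

It equals the left side of (2) at projections. It vanishes only if $\ker H\supseteq V$, so it dominates a positive multiple of $\|HP\|^2$. This gives (2) for some $\rho>0$. Conversely, Assumptions 1 and 2 force the range of $P$ to be $V$, as one sees by letting $\Pi$ project onto $V^\perp$.

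Both constructions in Section 2.1 also satisfy the uniqueness assumption of [LPP]. In Proposition 1, the eigenvalues of $\Sigma_1$ are almost surely distinct. In Example 2, every irreducible partition contains the two lines spanned by $e_1\pm v$.

## Appendix B. Auxiliary results

### B.1 Least squares over a union of subspaces

**Lemma 1.** *Let $\mathcal U$ be a fixed union of $N$ affine subspaces of dimension at most $d$. The estimator of Section 4 satisfies*

$$\mathbb E\|\hat\gamma-\gamma_*\|^2\le C\Big(\frac{d+1+\log N}m+\operatorname{dist}(\gamma_*,\mathcal U)^2\Big).$$

*Proof.* The loss is at most $4$, so we may assume $m\ge64(d+1+\log N)$. Let $\gamma^\circ\in\mathcal U$ be closest to $\gamma_*$. Then $\mathcal U-\gamma^\circ$ is contained in a union of linear subspaces $V_1,\dots,V_N$ of dimension at most $d+1$. Let $\mathbf X$ and $\epsilon$ be the adaptation design and noise.

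A standard Gaussian $m\times r$ matrix has smallest singular value below $\sqrt m-\sqrt r-x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001). Take $x=\sqrt m/4$. Outside an event of probability $Ne^{-m/32}\le e^{-m/64}$, we then have $\|\mathbf Xv\|^2\ge m\|v\|^2/8$ on all $V_j$.

Let $\tilde\gamma$ be the least squares solution and let $\Pi_j$ project onto $\mathbf XV_j$. Comparing the residuals of $\tilde\gamma$ and $\gamma^\circ$ gives

$$\|\mathbf X(\tilde\gamma-\gamma^\circ)\|\le2\max_j\|\Pi_j\epsilon\|+2\|\mathbf X(\gamma_*-\gamma^\circ)\|.$$

The chi-squared moment generating function at $1/4$ gives $\mathbb E\max_j\|\Pi_j\epsilon\|^2\le4\log N+2(d+1)$. Also $\mathbb E\|\mathbf X(\gamma_*-\gamma^\circ)\|^2\le2m\|\gamma_*-\gamma^\circ\|^2$. Projection onto the unit ball does not increase the distance to $\gamma_*$, and the claim follows. ∎

### B.2 Primitive groups

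For an invertible matrix $g$, write $[g]$ for the range of $g-I$ and $|g|$ for its dimension. For a group $A$, let $[A]:=\sum_{a\in A}[a]$.

We have $[gh]\subseteq[g]+[h]$, and $|g|$ is invariant under inversion and conjugation. Hence $[A]$ is already the sum over any generating set. Also, the commutator $(g,h):=ghg^{-1}h^{-1}$ satisfies $|(g,h)|\le2\min\{|g|,|h|\}$.

A finite group acting on a complex vector space $W$ is *primitive* if $W$ is not a direct sum of two or more nonzero subspaces permuted by the group. Such a group is irreducible. We use four standard facts; see Aschbacher (2000) for the general theory.

- **(G1)** A normal subgroup of a primitive group acts as a multiple of one irreducible representation (Clifford's theorem). In particular, abelian normal subgroups consist of scalars.
- **(G2)** Let $F$ be the largest nilpotent normal subgroup of a finite group. Let $L_1,\dots,L_q$ be its components, that is, its subnormal quasisimple subgroups. These $q+1$ subgroups commute with each other, conjugation permutes the $L_i$, and $FL_1\cdots L_q$ contains its own centralizer.
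- **(G3)** Suppose a quasisimple group $L$ has a faithful irreducible complex representation of degree at most $d$, and $L/Z(L)$ is not alternating. Then $\log\#(L/Z(L))\le C\log^2d$. This follows from the classification of finite simple groups and Landazuri and Seitz (1974).
- **(G4)** For $\nu\ge8$, the group $\operatorname{Alt}(\nu)$ has automorphism group $\operatorname{Sym}(\nu)$ and Schur multiplier of order two. It is generated by two elements, and all its elements are commutators (Ore, 1951).

**Lemma 2.** *Let $H\subset GL(W)$ be finite and primitive, with $\dim W=d$, and let $1\le s\le d$. There are at most $e^{C\psi(s,d)}$ subspaces of dimension at most $Cs$ such that, for each $g\in H$ with $|g|\le s$, one of them contains $[g]$.*

*Proof.* Let $C_0\ge258$ be a large absolute constant. If $d\le C_0s$, take $W$ itself. So assume $d>C_0s$; in particular $d$ is large. Let $Z$ be the group of scalars in $H$.

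*Step 1: structure of $H$.* We first bound $F$. If its nilpotency class were at least three, the penultimate nontrivial term of its lower central series would be abelian, normal in $H$ and noncentral. This contradicts (G1). So the commutator subgroup of $F$ lies in $Z(F)$, which equals $Z$ by (G1).

Each $x\in F\setminus Z$ is therefore conjugate to $\lambda x$ for some $\lambda\ne1$, and has trace zero. Taking traces shows that coset representatives of $F/Z$ are linearly independent. Hence $\#(F/Z)\le d^2$.

By (G1), $L_1\cdots L_q$ acts as a multiple of a tensor product of faithful irreducible representations of the $L_i$. Their degrees satisfy $d_i\ge2$ and $\prod_id_i\le d$. It follows that $q\le\log_2d$, that $Z(L_i)\subseteq Z$, and that $[L_i]=W$.

Call a component $L$ *large* if $L/Z(L)\cong\operatorname{Alt}(\nu)$ with $\nu>d^{1/4}$. For a set $V$ of at least eight of the $\nu$ letters, let $L(V)$ be the commutator subgroup of the preimage of $\operatorname{Alt}(V)$. It is a perfect central extension of $\operatorname{Alt}(V)$ with kernel of order at most two. So it contains an elementary abelian $3$-group of rank $\lfloor\#V/3\rfloor$, and its faithful representations have at least this degree. Since $L(V)$ acts faithfully on $[L(V)]$,

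$$\dim[L(V)]\ge\lfloor\#V/3\rfloor.\tag{4}$$

In the same way, $d_i\ge\lfloor\nu/3\rfloor$ for a large component. Hence $\nu\le5d$, and there are at most four large components.

Let $K$ be the product of $F$ and the components that are not large. It is normal in $H$. By (G3), for large $d$,

$$\ell:=1+\log_2\#(K/Z)\le Cd^{1/4}\log^2d\le d^{1/3}.$$

*Step 2: elements with $|g|\le s$ induce at most $4^s$ automorphisms of $K$.* This is clear if they all centralize $K$. Otherwise, some commutator $x\in K$ satisfies $1\le|x|\le2s$.

By irreducibility, the spaces $[x']$ for conjugates $x'$ of $x$ span $W$. Choose conjugates $x_1,\dots,x_j$, each enlarging the span, until it equals $W$. Then $d\le2sj$. The groups $\langle x_1,\dots,x_i\rangle$ with $i<j$ increase strictly. They contain no scalar $z\ne I$, because $[z]=W$. Thus $2^{j-1}\le\#(K/Z)$, that is, $j\le\ell$. So $\ell^3\le d\le2s\ell$, which gives $\ell^2\le2s$.

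The group $K/Z$ is generated by at most $\ell-1$ elements, so it has at most $\#(K/Z)^{\ell-1}$ automorphisms. The automorphisms of $K$ that are trivial on both $Z$ and $K/Z$ correspond to homomorphisms $K/Z\to Z$. As $Z$ is cyclic, there are at most $\#(K/Z)$ of these. The total is at most $2^{\ell^2}\le4^s$.

*Step 3: a displacement bound.* Let $L$ be large. We claim that

$$gL(V)g^{-1}\text{ commutes with }L(V)\quad\Longrightarrow\quad\dim[L(V)]\le8|g|.\tag{5}$$

This is the double commutator argument used, for example, by Burago et al. (2008). For $a,b\in L(V)$, the element $ga^{-1}g^{-1}$ commutes with $b$. So $(a,b)=((a,g),b)$, and $|(a,b)|\le4|g|$. By (G4), two commutators generate $L(V)$ modulo its center. They then generate $L(V)$, because it is perfect. This proves (5).

*Step 4: the action on a large component.* Let $|g|\le s$. If $gLg^{-1}\ne L$, then (G2) and (5) give $d=\dim[L]\le8s$, which is false. So $g$ normalizes $L$ and induces a permutation $\sigma\in\operatorname{Sym}(\nu)$. As $L$ is perfect, $\sigma$ determines the action of $g$ on $L$.

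Let $U$ be the support of $\sigma$, and suppose $u:=\#U\ge24$. Taking alternate letters in each cycle, we find $V\subset U$ with $\#V=\lceil u/3\rceil$ and $\sigma V\cap V=\emptyset$. Commutators between $L(V)$ and $gL(V)g^{-1}=L(\sigma V)$ are central. They are therefore multiplicative in each argument, and so trivial because these groups are perfect. Now (4) and (5) give $\dim[L(V)]\le8s$ and $u\le78s$.

Cover $U$ by four subsets of size $\#V$, with consecutive subsets overlapping. The corresponding four groups are conjugate to $L(V)$ and generate $L(U)$. Hence $\dim[L(U)]\le32s$. Choose $\tau\in L(U)$ such that $\tau^{-1}g$ induces the identity or a transposition.

If $u<24$, put $\tau=I$ and use the trivial group in place of $L(U)$.

*Step 5: counting.* Applying Step 4 to all large components gives $g=\tau_1\cdots\tau_jg_0$ with $j\le4$. The element $g_0$ acts on $K$ as $g$ does and moves at most $23$ letters in each large component. Moreover $|g_0|\le129s<d/2$.

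By (G1) and (G2), these actions determine $g_0$ up to a scalar. Two distinct scalar multiples cannot both fix a subspace of dimension greater than $d/2$. So there are at most $4^s(5d)^{184}$ possibilities for $g_0$.

For each large component, the number of possible sets $U$ is at most $\sum_{u\le78s}\binom{5d}{u}\le e^{78\psi(s,d)}$. Finally,

$$[g]\subseteq[g_0]+\sum_{i\le j}[L_i(U_i)],$$

and the right side has dimension at most $257s$. Since $\psi(s,d)\ge\max\{s,\log(ed)\}$, there are at most $e^{C\psi(s,d)}$ such spaces. ∎

## Appendix C. Proofs

### C.1 Proof of Proposition 1

Given the matching, Example 1 shows that $X_t$ has independent coordinates, each a Gaussian scale mixture with variance uniform on $[\frac12,\frac32]$. This law depends on neither the matching nor $S$, which proves part 1.

Assumption 1 holds by construction. To prove (2), let $\mathcal D$ be the space of diagonal matrices that are constant on $S$. For symmetric $H$, let $\bar h$ be the mean of $H_{ii}$ over $i\in S$. The squared Frobenius distance from $H$ to $\mathcal D$ is

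$$\Delta(H):=\sum_{i\ne j}H_{ij}^2+\sum_{i\in S}(H_{ii}-\bar h)^2.$$

We use three properties of the random matrix $\Sigma$.

- Given its diagonal and the absolute values of its entries, its nonzero entries above the diagonal have independent uniform signs.
- For $i\ne j$, we have $\mathbb E(\Sigma_{ii}-\Sigma_{jj})^2\ge1/6$. Equality holds given that the pair is unmatched. For a matched pair, replacing $M'$ by $M$ only adds the independent centered term $\frac12\cos\varphi$ to the difference.
- Distinct $i,j\in S$ are matched with probability at least $1/k$, so $\mathbb E\Sigma_{ij}^2\ge1/(128k)$.

Let $T_{ij}:=e_ie_j^\top+e_je_i^\top$. The entries $(i,j)$ and $(j,i)$ show that $\|T_{ij}H-HT_{ij}\|_F^2\ge2(H_{ii}-H_{jj})^2$. Cross terms vanish by the first property, so

$$\mathbb E\|\Sigma H-H\Sigma\|_F^2\ge\frac16\sum_{i\ne j}H_{ij}^2+\frac1{64k}\sum_{i<j\text{ in }S}(H_{ii}-H_{jj})^2\ge\frac{\Delta(H)}{64}.$$

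Each random form $H\mapsto\|\Sigma_tH-H\Sigma_t\|_F^2$ vanishes on $\mathcal D$. It is at most $\|H\|_F^2$, because the spectrum of $\Sigma_t$ lies in an interval of length one.

The matrix Chernoff bound (Tropp, 2012) concerns a sum of independent positive semidefinite matrices of size $r$ and norm at most one. If the mean of the sum is at least $aI$, then the sum is at least $aI/2$, except with probability $re^{-a/8}$. Apply this on $\mathcal D^\perp$ with $a=n/64$. With the stated probability, the left side of (2) is at least $\Delta(\Pi)/256+\Pi_{11}$ for all projections $\Pi$.

Write $x_i:=\Pi_{ii}$, and note that $\sum_{j\ne i}\Pi_{ij}^2=x_i(1-x_i)$. If $x_i\le1/2$ for all $i\in S$, then

$$\Delta(\Pi)\ge\tfrac12\sum_{i\in S}x_i\ge\tfrac12\|\Pi P_S\|^2.$$

Otherwise $x_j>1/2$ for some $j\in S$. Then either $x_1\ge1/4$, or $\Delta(\Pi)\ge(x_j-x_1)^2/2\ge1/32$. In all cases the left side of (2) is at least $\|\Pi P_S\|^2/8192\ge\rho^2\|\Pi P_S\|^2$. ∎

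### C.2 Proof of Proposition 2

Write $\theta=\theta(\mu)$, $Q=I-P$ and $J=I-2P$. Let $b:=\Sigma(\gamma-\gamma_\mu)$, and let $r$ be the variance of $Y-X^\top\gamma_\mu$ given the point of $\Omega$. By the Gaussian moment formula, the two parts of $\theta$ are the quartic form $u\mapsto3\mathbb E_\mu(u^\top\Sigma u)^2$ and the matrix $\mathbb E_\mu[r\Sigma+2bb^\top]$. By (3), $Pb=b$. Hence $J\in G_\theta$.

Let $A\in\mathfrak g_\theta$ and $\Theta:=QAP$. Then $A':=(A-JAJ)/2=\Theta-\Theta^\top$ also lies in $\mathfrak g_\theta$. We must show that $\Theta=0$.

*The quartic form.* Put $D:=\Sigma\Theta-\Theta\Sigma$, so that $D=QDP$. Differentiating the quartic form along the flow of $A'$ gives $\mathbb E_\mu[(u^\top\Sigma u)(u^\top Du)]=0$ for all $u$. Write $u=a+v$ with $a=Qu$ and $v=Pu$. Separating terms by their degree in $a$ gives

$$\mathbb E_\mu[(a^\top\Sigma a)(a^\top Dv)]=0,\qquad\mathbb E_\mu[(v^\top\Sigma v)(a^\top Dv)]=0.\tag{6}$$

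Take a singular value decomposition $\Theta=\sum_i\lambda_ia_iv_i^\top$ with $\lambda_i>0$. Then

$$a_i^\top Dv_i=\lambda_i(a_i^\top\Sigma a_i-v_i^\top\Sigma v_i).$$

Subtracting the two identities in (6) yields $\mathbb E_\mu(a_i^\top Dv_i)^2=0$. Thus $\langle D,\Theta\rangle_F=0$ almost surely.

Next, apply the Laplacian in $a$ to the first identity in (6), and the Laplacian in $v$ to the second. This gives

$$\mathbb E_\mu[\operatorname{tr}(Q\Sigma)D+2\Sigma D]=0,\qquad\mathbb E_\mu[\operatorname{tr}(P\Sigma)D+2D\Sigma]=0.$$

Taking inner products with $\Theta$ removes the trace terms and leaves

$$\mathbb E_\mu\langle D,\Sigma\Theta\rangle_F=\mathbb E_\mu\langle D,\Theta\Sigma\rangle_F=0.$$

Their difference is $\mathbb E_\mu\|D\|_F^2$. So $\Sigma$ commutes with $\Theta$, and hence with $\Theta^\top$, almost surely.

*The second tensor.* The matrix $A'$ commutes with $\mathbb E_\mu[r\Sigma+2bb^\top]$, and therefore now with $\mathbb E_\mu[bb^\top]$. Multiplying this relation by $Q$ on the left gives $\Theta\,\mathbb E_\mu[bb^\top]=0$. So $\Sigma\Theta(\gamma-\gamma_\mu)=\Theta b=0$ almost surely.

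Let $\Pi$ project onto the row space of $\Theta$. Then $\Pi$ commutes with $\Sigma$ and $\Pi\gamma$ is constant, so the left side of (2) vanishes. Hence $\Pi=\Pi P=0$, and $\Theta=0$. This proves $J\in\mathcal J(\theta)$.

*Finiteness.* The compact Lie group $G_\theta$ has finitely many connected components, and elements of $\mathcal J(\theta)$ centralize its identity component. If two of them, $J$ and $J'$, lie in the same component, then $J$ commutes with $JJ'$ and hence with $J'$. A commuting set of involutions has at most $2^p$ elements. So $\mathcal J(\theta)$ is finite.

This set is also closed under conjugation in $G_\theta$. A word in its elements with a repeated letter can therefore be shortened, by rewriting $JJ_1\cdots J_jJ$ as $(JJ_1J)\cdots(JJ_jJ)$. So the generated group is finite. (This is a case of Dicman's lemma.) ∎

### C.3 Proof of Theorem 1

It suffices to work over $\mathbb C$. In the real case, intersect the resulting subspaces with $\mathbb R^p$.

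Choose a decomposition $\mathbb C^p=\bigoplus_iW_i$ into nonzero subspaces permuted by $\Gamma$, with as many summands as possible. Let $d_i=\dim W_i$. The stabilizer of $W_i$ acts primitively on it. Otherwise we could split $W_i$ and transport the splitting along its orbit.

Let $|g|\le k$. Put $s_i=d_i$ if $gW_i\ne W_i$, and otherwise let $s_i$ be the rank of $g-I$ on $W_i$. On a cycle of $j\ge2$ summands, a fixed vector is determined by one component. So $g-I$ has rank at least $(j-1)d_i\ge jd_i/2$ there. Hence $\sum_is_i\le2k$.

Encode $(s_i)$ by marking $s_i$ coordinates in the $i$-th summand. This shows that there are at most $\sum_{j\le2k}\binom pj\le e^{2\psi(k,p)}$ such vectors.

Fix one of them. In $W_i$, use the subspace $\{0\}$ if $s_i=0$, the whole space if $s_i=d_i$, and the family from Lemma 2 otherwise. For each $g$ with this vector, a direct sum of these subspaces contains $[g]$ and has dimension at most $Ck$. By the log-sum inequality and monotonicity of $\psi$, the logarithm of the number of direct sums is at most

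$$C\sum_{i:s_i>0}\psi(s_i,d_i)\le C\psi(\min\{2k,p\},p)\le2C\psi(k,p).\qquad∎$$

### C.4 Proof of Theorem 3

For $1\le s\le d$, there is a set $\mathcal T\subset\mathbb R^d$ of $s$-sparse unit vectors with pairwise distances at least $c_0$ and $\log\#\mathcal T\ge c_0\psi(s,d)$, where $c_0>0$ is absolute. For $s\le d/4$ this is the sparse Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10). Otherwise, use the ordinary bound for sign vectors on $s$ coordinates.

Place $\mathcal T$ on coordinates $2,\dots,d+1$. For $v\in\mathcal T$, take $\Sigma_*=I$, unit noise variance and $\gamma_*=\tau v$, where

$$\tau^2:=\min\Big\{1,\frac{\log\#\mathcal T}{32m}\Big\}.$$

Generate a random history as follows.

- For $\mathcal P_{\rm all}$, take $s=d=p-1$ and use Example 2 with direction $v$ and independent uniform signs.
- For $\mathcal P_{\rm Gauss}$, take $s=k-1$ and $d=p-1$. Use Proposition 1 with a set $S$ containing the support of $v$.
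- For $\mathcal P_{\rm pair}$, take $s=d=k-1$ and $S=\{1,\dots,k\}$. Draw $n/2$ matrices as in Proposition 1 and use each twice.

For $n\ge C\log p$, the realized model belongs to the class with probability at least $0.9$. The historical data are independent of the adaptation data, and their marginal law does not depend on $v$. So any two of the resulting mixtures have Kullback–Leibler divergence at most $2m\tau^2\le\frac1{16}\log\#\mathcal T$.

By Fano's inequality, or Pinsker's inequality if $\#\mathcal T=2$, every test for $v$ has average error at least $0.3$. Consequently, for every estimator there is a fixed model in the class under which $\|\hat\gamma-\gamma_*\|\ge c_0\tau/2$ with probability at least $0.2$. The risk is thus at least $c\tau^2$. In all three cases $\psi(s,d)\ge\kappa/2$, which completes the proof. ∎

### C.5 Proof of Theorem 4

The zero estimator has risk at most $2$, and the prediction risk is at most $2\mathbb E\|\hat\gamma-\gamma_*\|^2$. We apply Lemma 1 conditionally on the history. This settles $\mathcal P_{\rm all}$.

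For the other two classes, it suffices to construct $\mathcal U$ with $d+\log N\le C\kappa$ and

$$\mathbb E\min\{1,\operatorname{dist}(\gamma_*,\mathcal U)^2\}\le B/n.\tag{7}$$

Below, $B$ may change between lines and $\mu$ is the empirical distribution of the historical parameters. By (3), which does not use Gaussianity, $\gamma_*-\gamma_\mu$ lies in the range of $P$ and has norm at most $5$.

**Paired histories.** Let $N_t:=(\Sigma_t,\Sigma_t\gamma_t)$, and let $\eta$ consist of the historical averages of $N_t$ and $N_t\otimes N_t$. Put $\hat N_t:=(X_tX_t^\top,X_tY_t)$. Averaging $\hat N_t$ and $\hat N_{2i-1}\otimes\hat N_{2i}$ gives an unbiased estimator $\hat\eta$. By independence and the fourth moment bound, $\mathbb E\|\hat\eta-\eta\|^2\le B/n$.

The vector $\gamma_\mu$ is a Lipschitz function of $\eta$. We show that $P$ is one too. The criterion

$$\Phi_\eta(\Pi,\beta):=\frac1n\sum_{t\le n}\big(\|\Pi\Sigma_t(I-\Pi)\|_F^2+\|\Pi\Sigma_t(\gamma_t-\beta)\|^2\big)$$

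is linear in $\eta$ and polynomial in $(\Pi,\beta)$. For $\|\beta\|\le1$, the bound $\Sigma_t\succeq I/2$ gives

$$\|\Pi(\gamma_t-\beta)\|\le2\|\Pi\Sigma_t(\gamma_t-\beta)\|+4\|\Pi\Sigma_t(I-\Pi)\|_F.$$

Since $\bar\gamma$ minimizes $\sum_t\|\Pi(\gamma_t-\beta)\|^2$, inequality (2) implies $33\,\Phi_\eta(\Pi,\beta)\ge\rho^2\|\Pi P\|^2$.

Consider two models in the class with invariant components $\beta$ and $\beta'$, and put $Q=I-P$ and $Q'=I-P'$. We have $\Phi_\eta(Q,\beta)=\Phi_{\eta'}(Q',\beta')=0$ and $P-P'=Q'P-P'Q$. Therefore

$$\begin{aligned}\frac{\rho^2}{66}\|P-P'\|^2&\le\Phi_\eta(Q',\beta')+\Phi_{\eta'}(Q,\beta)\\&=\Phi_{\eta-\eta'}(Q',\beta')-\Phi_{\eta-\eta'}(Q,\beta)\\&\le B\|\eta-\eta'\|\big(\|P-P'\|+\|\beta-\beta'\|\big).\end{aligned}$$

By (3), $\|\beta-\beta'\|\le4\|P-P'\|+B\|\eta-\eta'\|$. Hence $\|P-P'\|\le B\|\eta-\eta'\|$.

Fix finitely many models whose values of $\eta$ form an $n^{-1/2}$-net for the class. Choose the one closest to $\hat\eta$, and set $\mathcal U=\gamma_{\mu'}+\operatorname{range}P'$. Since $\|\eta'-\eta\|\le2\|\hat\eta-\eta\|+n^{-1/2}$, this proves (7).

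**Gaussian histories.** The pair $(\gamma_\mu,\theta(\mu))$ is a Lipschitz function of the pooled second and fourth moments of $(X,Y)$. Extend this function in a Lipschitz way to all arguments and evaluate it at the empirical moments. With $\theta=\theta(\mu)$, this gives estimates satisfying

$$\mathbb E\|\hat\gamma_\mu-\gamma_\mu\|^2+\mathbb E\|\hat\theta-\theta\|^2\le B/n.\tag{8}$$

The admissible pairs form a compact set, because their defining conditions are closed under weak convergence of $\mu$ and convergence of $P$. The signature is continuous, so the set $\mathcal K$ of admissible signatures is compact as well.

*Local structure.* Fix $\theta_0\in\mathcal K$. Its orbit is a compact smooth submanifold, diffeomorphic to $O(p)/G_{\theta_0}$. So, for a constant $B_0$ depending on $\theta_0$,

$$\min_{f\in G_{\theta_0}}\|h-h'f\|\le B_0\|h\theta_0-h'\theta_0\|\qquad\text{for all }h,h'\in O(p).\tag{9}$$

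Within a sufficiently small distance of a compact smooth submanifold, the nearest-point map $\pi$ is single-valued and Lipschitz (Federer, 1959, Section 4). By uniqueness, $\pi$ commutes with the action of $O(p)$.

We claim that there is $r>0$ such that $\pi$ has these properties within distance $3r$ of the orbit and the following holds. For every admissible pair with $\|\theta-\theta_0\|<3r$, there is $h\in O(p)$ with

$$\pi(\theta)=h\theta_0,\qquad h^\top(I-2P)h\in\mathcal J(\theta_0).\tag{10}$$

For small $r$, (9) lets us choose $h$ with $\pi(\theta)=h\theta_0$ and $\|h-I\|<1/4$. Also, for small $r$, the matrix $J=I-2P$ is at distance less than $1/2$ from some $J_0\in\mathcal J(\theta_0)$. Otherwise a sequence of counterexamples would have an admissible limit point with signature $\theta_0$, contradicting Proposition 2.

Since $J$ fixes $\theta$, it fixes $\pi(\theta)$. So $J':=h^\top Jh$ lies in $G_{\theta_0}$, and $\|J'-J_0\|<1$. Conjugation by $J'$ is an involution of $\mathfrak g_{\theta_0}$. If $J'AJ'=-A$ for some $A\in\mathfrak g_{\theta_0}$, then

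$$2\|A\|=\|J'AJ'-J_0AJ_0\|\le2\|J'-J_0\|\,\|A\|,$$

so $A=0$. Thus $J'$ commutes with $\mathfrak g_{\theta_0}$, which proves (10).

*The estimator.* Cover $\mathcal K$ by finitely many open balls with centers $\theta_i\in\mathcal K$ and radii $r_i$ as above, and let $\pi_i$ be the corresponding nearest-point maps. This cover depends only on $p$, $k$ and $\rho$.

Choose the first $i$ with $\|\hat\theta-\theta_i\|<2r_i$, and take a measurable choice of $\hat h$ with $\hat h\theta_i=\pi_i(\hat\theta)$. Define

$$\mathcal U:=\bigcup_{E\in\mathcal E(\theta_i)}(\hat\gamma_\mu+\hat hE).$$

If there is no such $i$, put $\mathcal U=\{0\}$. By Theorem 2, $d+\log N\le C\psi(k,p)$.

By (8), we have $\|\hat\theta-\theta\|<\min_jr_j$ except with probability $B/n$. On this event, $i$ exists and $\|\theta-\theta_i\|<3r_i$. Take $h$ and $J'$ from (10). By (9), some $f\in G_{\theta_i}$ satisfies $\|h-\hat hf\|\le B\|\hat\theta-\theta\|$.

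The range of $P$ is $h[J']$. Since $fJ'f^\top\in\mathcal J(\theta_i)$, the space $f[J']$ lies in a member of $\mathcal E(\theta_i)$. Therefore

$$\operatorname{dist}(\gamma_*,\mathcal U)\le\|\hat\gamma_\mu-\gamma_\mu\|+5B\|\hat\theta-\theta\|.$$

Together with (8), this proves (7). Taking the largest $B$ over $k\le p$ completes the proof. ∎
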